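\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\K{\mathcal{K}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\qed{\hfill$\square$}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Locating a Cusp among Many Cusps\\ of Another Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is observed on a finite interval in white Gaussian noise of level
$\eps\to0$. It is the sum of a cusp of order $\kappa$, whose location is to be
estimated, and of $L=\eps^{-s+o(1)}$ cusps of order $\lambda\ne\kappa$ with a
common amplitude and arbitrary unknown locations on the real line. The orders
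$\kappa,\lambda\in(0,\frac12)$, the amplitudes and $L$ are known, and no
separation is assumed. We find an explicit critical exponent $s_*$. For $s<s_*$
the minimax quadratic risk is asymptotically that of an isolated cusp, constant
included. For $s>s_*$ every estimator loses a power of $\eps$ in the worst
case. We compute this power for $s_*<s<2/(2\lambda+1)$ and show that the
observations are useless in the minimax sense for $s>2/(2\lambda+1)$. The rate
exponent is continuous at $s_*$ if $\lambda<\kappa$ and jumps there if
$\lambda>\kappa$.
\end{abstract}

\noindent MSC 2020 Classification: 62F12, 62C20, 62G20.

\noindent {\sl Key words}: \textsl{Cusp-type singularity, small noise, nuisance
parameters, minimax lower bound, phase transition.}

\section{Introduction}

Suppose that we observe a trajectory $X^T=(X_t,0\le t\le T)$ of
\[
\dd X_t=S(\vt,t)\,\dd t+\eps\,\dd W_t,\qquad X_0=0,
\]
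where $W$ is a Wiener process, and that $\vt\in\Theta=(\alpha,\beta)$ has to be
estimated as $\eps\to0$. The best possible error has order $\eps$ for a smooth
signal and order $\eps^2$ if $\vt$ is the location of a jump \cite{IH81}. The
{\it cusp} $S(\vt,t)=a|t-\vt|^\kappa$, $\kappa\in(0,\frac12)$, lies between these
two cases. Its study began with Prakasa Rao \cite{PR68} for i.i.d.\
observations, and the later work is surveyed in \cite{DKKN18}. For the white
noise model, Chernoyarov, Dachian and Kutoyants \cite{CDK} proved that the
Bayesian estimator (BE) is asymptotically efficient and satisfies
\[
\eps^{-1/H}\bigl(\tilde\vt_\eps-\vt\bigr)\Longrightarrow\tilde\xi,\qquad
H=\kappa+\tfrac12,
\]
where $\tilde\xi$ is a functional of a fractional Brownian motion.

According to Remark 2.2 of \cite{CDK}, cusps of different orders do not
interfere: each one is located with its own rate and its own limit law. The
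number of cusps is fixed there, and they lie in known disjoint intervals. The
present work determines how far this absence of interference extends when both
restrictions are dropped. We add to the cusp of interest $L$ cusps
$b|t-\tau_l|^\lambda$ of another order $\lambda\in(0,\frac12)$. The numbers
$a,b,\kappa,\lambda,L$ are known and the $\tau_l\in\RR$ are arbitrary and
unknown. Let
\[
\sigma=\eps^{\frac{2}{2\kappa+1}},\qquad \eta=\eps^{\frac{2}{2\lambda+1}}
\]
be the rates for an isolated cusp of each order, and let $L$ grow as a power of
$1/\eps$. We show that the minimax error for $\vt$ is, up to a factor
$\eps^{o(1)}$, as follows. The sign $\ll$ means smaller by a power of $\eps$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
\text{orders}&\text{number of cusps}&\text{minimax error}\\ \hline
\lambda<\kappa& L\ll(\sigma/\eta)^{1-2\lambda}&\sigma\\
&(\sigma/\eta)^{1-2\lambda}\ll L\le\eta^{2\lambda-1}&
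\eps\,\bigl(\eta L^{1/(1-2\lambda)}\bigr)^{\frac12-\kappa}\\
&\eta^{2\lambda-1}\le L\ll\eta^{-1}&\eta\sqrt L\\ \hline
\lambda>\kappa& L\ll\sigma^{\kappa-\lambda}&\sigma\\
&\sigma^{\kappa-\lambda}\ll L\ll\eta^{-1}&\eta\sqrt L\,(L\eta)^{\lambda-\kappa}\\ \hline
\lambda\ne\kappa&L\gg\eta^{-1}&1
\end{array}
\]
In the two lines with the entry $\sigma$ nothing at all is lost. We construct
there an estimator with the rate $\sigma$ and the limit law $\tilde\xi$,
uniformly over all configurations of the other cusps. The remaining lines show
that the result of \cite{CDK} extends to no larger power of $1/\eps$.

The closest earlier results are of two kinds. Wang \cite{W95}, Neumann
\cite{N97}, Raimondo \cite{R98} and Goldenshluger, Tsybakov and Zeevi
\cite{GTZ06} locate a singularity on an unknown background from a fixed
smoothness class. Our background grows with $L$, and for $\lambda<\kappa$ it is
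rougher than the singularity we are looking for. Boysen and Munk \cite{BM08}
discuss jumps observed through an Abel kernel, that is, cusps of a single
order. Batenkov, Goldman and Yomdin \cite{BGY21} find the minimax errors for
nearly colliding point sources observed in a frequency band. In these two works
the number of singularities is fixed. We know of no earlier minimax result for
a growing number of cusps with two different orders.

The proofs use several known ideas. The lower bound compares two mixtures with
matching moments, as in Lepski, Nemirovski and Spokoiny \cite{LNS99}, and
reduces the number of cusps by Maurey's random sampling \cite{P81}. The upper
bound uses the splitting of a white noise observation into independent copies
(see \cite{Nem00}). It also uses test functions with many small holes, familiar
from the ``crushed ice'' problem of Rauch and Taylor \cite{RT75}.

\section{Main result}

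The model of observations is
\begin{equation}\label{model}
\dd X_t=\bigl[M_\vt(t)+B_\tau(t)\bigr]\dd t+\eps\,\dd W_t,\qquad X_0=0,\quad
0\le t\le T,
\end{equation}
where
\[
M_\vt(t)=a|t-\vt|^\kappa,\qquad B_\tau(t)=b\sum_{l=1}^L|t-\tau_l|^\lambda .
\]
Here $a\ne0$, $b\ne0$ and the distinct orders $\kappa,\lambda\in(0,\frac12)$ are
known. The unknown parameters are $\vt\in\Theta=(\alpha,\beta)$, with
$0<\alpha<\beta<T$, and $\tau\in\RR^L$. The points $\tau_l$ may coincide with
each other or with $\vt$, and may lie outside $[0,T]$. The number
$L=L_\eps\ge1$ is known and
\[
\frac{\ln L}{\ln(1/\eps)}\longrightarrow s\in[0,\infty),
\]
so that a fixed $L$ corresponds to $s=0$. We put
\[
H=\kappa+\tfrac12,\quad G=\lambda+\tfrac12,\quad d=\kappa-\lambda,\quad
\sigma=\eps^{1/H},\quad \eta=\eps^{1/G},
\]
and define the minimax error $R_\eps$ by
\[
R_\eps^2=\inf_{\bar\vt_\eps}\ \sup_{\vt\in\Theta,\ \tau\in\RR^L}
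\Ex_{\vt,\tau}\bigl(\bar\vt_\eps-\vt\bigr)^2 .
\]
We allow randomized estimators. By Jensen's inequality this does not change
$R_\eps$.

Let $W^H$ be a two-sided fractional Brownian motion with Hurst parameter $H$,
and
\[
Z(u)=e^{\Gamma W^H(u)-\frac12\Gamma^2|u|^{2H}},\quad
\Gamma^2=a^2\!\int_\RR\bigl(|v-1|^\kappa-|v|^\kappa\bigr)^2\dd v,\quad
\tilde\xi=\frac{\int uZ(u)\,\dd u}{\int Z(u)\,\dd u}.
\]
We need two facts from Section 2 of \cite{CDK}. They concern the signal $M_\vt$
alone, with a parameter interval whose closure lies in $(0,T)$.
\begin{itemize}
\item[(A)] Every family of estimators satisfies
$\liminf_{\eps\to0}\sup_\vt\sigma^{-2}\Ex_\vt(\bar\vt_\eps-\vt)^2\ge
\Ex\tilde\xi^2$.
\item[(B)] For the BE with uniform prior, $\sigma^{-1}(\tilde\vt_\eps-\vt)$
converges to $\tilde\xi$ in law and with all moments, uniformly on compact
subsets of the parameter interval. (The uniformity is part of Theorem 1.10.2 of
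\cite{IH81}, from which \cite{CDK} derives the convergence.)
\end{itemize}

Introduce the critical exponent
\[
s_*=\begin{cases}
(1-2\lambda)\left(\frac1G-\frac1H\right),&\lambda<\kappa,\\[2pt]
\frac{\lambda-\kappa}{H},&\lambda>\kappa.
\end{cases}
\]
In both cases $0<s_*<1/G$.

\begin{theorem}\label{T1}
Let $s<s_*$. There is a randomized estimator $\vt^*_\eps$ such that, for every
continuous function $\Psi$ of polynomial growth,
\[
\sup_{\vt\in\Theta,\ \tau\in\RR^L}\Bigl|\Ex_{\vt,\tau}
\Psi\Bigl(\frac{\vt_\eps^*-\vt}{\sigma}\Bigr)-\Ex\Psi(\tilde\xi)\Bigr|
\longrightarrow0 .
\]
Moreover, $\sigma^{-2}R_\eps^2\to\Ex\tilde\xi^2$.
\end{theorem}

\begin{theorem}\label{T2}
Let $s_*<s<1/G$. Then $R_\eps=\delta_\eps\,\eps^{o(1)}$, where
\[
\delta_\eps=\eta\sqrt L\,\varrho^{\lambda-\kappa},\qquad
\varrho=\begin{cases}
\min\bigl(1,\eta L^{1/(1-2\lambda)}\bigr),&\lambda<\kappa,\\
L\eta,&\lambda>\kappa.
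\end{cases}
\]
If $s>1/G$, then $R_\eps\to(\beta-\alpha)/2$, which is the worst-case error of
the constant estimator $(\alpha+\beta)/2$.
\end{theorem}

{\bf Remark 2.1.} Let $\lambda<\kappa$ and $s<(1-2\lambda)/G$. Then
$\varrho\ll1$ and
\begin{equation}\label{cap}
L\eta^{1-2\lambda}=\varrho^{1-2\lambda},\qquad
\delta_\eps=\eps\varrho^{\frac12-\kappa}.
\end{equation}
The condition $s>s_*$ means $\varrho\gg\sigma$, and the rate exponent is
continuous at $s_*$. The first equality explains the threshold. Each nuisance
cusp is known only up to an interval of length $\eta$, whose Riesz capacity has
order $\eta^{1-2\lambda}$. The capacities of $L$ such intervals add up to that
of one interval of length $\varrho$.

{\bf Remark 2.2.} For $\lambda>\kappa$ the exponent of $\delta_\eps$ is
$(1+|d|)/G-s(\frac12+|d|)$. Since $(1+|d|)/G<1/H$, the rate exponent jumps at
$s_*$. For example, let $\kappa=\frac1{10}$ and $\lambda=\frac25$. The exponent
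of $R_\eps$ is $\frac53$ for $s<\frac12$, it is $\frac{13}9-\frac{4s}5$ for
$\frac12<s<\frac{10}9$, and it is $0$ for $s>\frac{10}9$. At $s=\frac12$ it
drops from $\frac53$ to $\frac{47}{45}$.

{\bf Remark 2.3.} We do not determine the factor $\eps^{o(1)}$ in
Theorem~\ref{T2}, and we do not treat the values $s=s_*$ and $s=1/G$. Nothing is
claimed about the joint maximum likelihood estimator of $(\vt,\tau)$.

The following notation is used in all the proofs. We write $x\ll y$ if
$x\le\eps^py$ for some $p>0$ and all small $\eps$. Constants $C$ and terms
$o(\cdot)$, $O(\cdot)$ are uniform in the unknown parameters. They may depend on
a small number $c>0$ and a large integer $m$, both fixed before $\eps\to0$. The
norm of $L_p(\RR)$ is $\|\cdot\|_p$. The norm and the scalar product of
$L_2(0,T)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The total variation of a
function $D$ on $\RR$ is $\Var D$.

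Consider the fractional integral
\[
\K D(t)=b\lambda\int_\RR\sgn(t-x)|t-x|^{\lambda-1}D(x)\,\dd x .
\]
Its Fourier multiplier is a nonzero multiple of $\sgn(\xi)|\xi|^{-\lambda}$.
We recall some standard facts (see Chapter 1 of \cite{BCD11}). The
Hardy--Littlewood--Sobolev inequality gives
\begin{equation}\label{hls}
\|\K D\|_2\le C\|D\|_{1/G}.
\end{equation}
The adjoint $\K^*=-\K$ maps $L_2(\RR)$ bijectively onto the homogeneous Sobolev
space $\dot H^\lambda\subset L_{1/(1-G)}(\RR)$. Its inverse $J$ is the principal
value convolution with $c_1\sgn(t)|t|^{-1-\lambda}$. Put
$[\varphi]=\|J\varphi\|_2$. For $\varphi\in\dot H^\lambda$ and
$E\in L_{1/G}(\RR)$,
\begin{equation}\label{J}
[\varphi]^2=c_2\iint\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^{1+2\lambda}}\,
\dd x\,\dd y,\qquad \int_\RR J\varphi\cdot\K E=\int_\RR\varphi E .
\end{equation}
Let $N_\tau(x)=\#\{l:\tau_l\le x\}$, $F(x)=c_0\sgn(x)|x|^d$ and
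$F_\vt=F(\cdot-\vt)$. For a suitable constant $c_0\ne0$ we have, on the whole
line,
\begin{equation}\label{rep}
B_\tau-B_{\tau'}=\K(N_\tau-N_{\tau'}),\qquad
M_\vt-M_{\vt'}=\K(F_\vt-F_{\vt'}).
\end{equation}
The first identity follows from
$\K\1_{[x,y)}=b(|\cdot-x|^\lambda-|\cdot-y|^\lambda)$. For the second, note that
$F_\vt-F_{\vt'}\in L_{1/G}(\RR)$ and compare Fourier transforms. Away from the
origin, those of $|t|^\kappa$ and $\sgn(t)|t|^d$ are nonzero multiples of
$|\xi|^{-1-\kappa}$ and $\sgn(\xi)|\xi|^{-1-d}$.

\section{Lower bound}

We construct random configurations $\tau$ which hide a displacement of $\vt$.
The amplitude $b$ is fixed, so a displacement of cusps produces only signals
$\K D$ with integer-valued $D$. The first lemma shows that random displacements
can imitate a real-valued $D$. Denote by $\Pb_f$ the law of the observations
with signal $f$.

\begin{lemma}\label{L1}
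Let $m\ge2$ and $D=D_1+\dots+D_n$, where each $D_j$ has bounded variation and
vanishes outside an interval of length $w$. Put $v=\sum_j\Var D_j$. There is a
constant $C_m$ such that, if $\eps<\frac12$ and
$L\ge C_m\bigl(v+n\ln\frac1\eps\bigr)$, then there are probability measures
$\pi_\pm$ on $\RR^L$ with
\[
\Bigl\|\int\Pb_{f+B_\tau}\,\pi_+(\dd\tau)-\int\Pb_{f+\K D+B_\tau}\,
\pi_-(\dd\tau)\Bigr\|_{\rm TV}\le
C_mv\Bigl(\frac{w^G}{\eps}\Bigr)^{m+1}+2n\eps^3
\]
for all $f\in L_2(0,T)$.
\end{lemma}

{\bf Proof.} The numbers $\gamma_i=(-1)^{i-1}\binom mi/i$, $i=1,\dots,m$, satisfy
\begin{equation}\label{fd}
\sum_i\gamma_i\,i=1,\qquad\sum_i\gamma_i\,i^p=0,\quad p=2,\dots,m.
\end{equation}
Let $y_j$ be the left end of the $j$-th interval. On the set of triples
$(j,x,i)$ define the signed measure $\Lambda=\gamma_i\,\dd D_j(x)$ and the
$L_2(0,T)$-valued function
\[
u(j,x,i)=i\,b\bigl(|\cdot-x|^\lambda-|\cdot-y_j|^\lambda\bigr).
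\]
The total mass of $|\Lambda|$ is at most $Cv$, and $\|u\|\le Cw^G$ on its
support by \eqref{hls}. Integration by parts and \eqref{fd} give
$\int u\,\dd\Lambda=\K D$.

Let $\Lambda=\Lambda_+-\Lambda_-$ be the Jordan decomposition. For
$y\in[0,1]$, let $U_y$ be the sum of $u$ over the points of a Poisson process
with intensity $y\Lambda_++(1-y)\Lambda_-$. Fix $f_0\in L_2(0,T)$ and an event
$\mathcal A$. Put $Q(g)=\Pb_g(\mathcal A)$ and $g_y=f_0+U_y+(1-y)\K D$. Then
\[
\frac{\dd}{\dd y}\Ex Q(g_y)=\Ex\int\bigl[Q(g_y+u)-Q(g_y)-\partial_uQ(g_y)\bigr]
\dd\Lambda .
\]
Differentiating the Gaussian likelihood ratio produces Hermite polynomials, so
$|\partial_u^pQ|\le\sqrt{p!}\,(\|u\|/\eps)^p$. Expand the bracket by Taylor's
formula. The term of order $p$ is proportional to $i^p$, and by \eqref{fd} its
integral vanishes for $2\le p\le m$. Hence
\begin{equation}\label{tv}
\bigl|\Ex Q(f_0+U_1)-\Ex Q(f_0+\K D+U_0)\bigr|\le Cv\,(w^G/\eps)^{m+1}.
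\end{equation}

It remains to realize $U_0$ and $U_1$ with $L$ cusps. Put
$v_j=\sum_i|\gamma_i|\Var D_j$. Place $\lceil m(2v_j+3\ln\frac1\eps)\rceil$
cusps at each $y_j$ and all the remaining ones at $y_1$, and call this
configuration $\tau^0$. For each point $(j,x,i)$ of a Poisson process with
intensity $\Lambda_\pm$, move $i$ cusps from $y_j$ to $x$. If some $y_j$ has too
few cusps for this, move nothing. Let $\pi_\pm$ be the law of the result.

A Poisson variable with mean at most $v_j$ exceeds $2v_j+3\ln\frac1\eps$ with
probability at most $e^{(e-3)v_j}\eps^3\le\eps^3$. So, outside an event of
probability at most $n\eps^3$, $B_\tau-B_{\tau^0}$ equals $U_1$ under $\pi_+$
and $U_0$ under $\pi_-$. Now apply \eqref{tv} with $f_0=f+B_{\tau^0}$. \qed

The next lemma allows us to keep all the cusps in a bounded interval.

\begin{lemma}\label{L2}
There is $A\ge3T$ with the following property. For every $f\in C^2[0,T]$ there
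is a function $\omega$ vanishing outside $[-A,A]$ such that $\K\omega=f$ on
$[0,T]$ and $\|\omega\|_\infty+\Var\omega\le C\|f\|_{C^2}$.
\end{lemma}

{\bf Proof.} Extend $f$ to a $C^2$ function $\bar f$ supported in $[-T,2T]$,
with comparable norm, and put $\omega_0=-J\bar f$. Then $\K\omega_0=\bar f$ and
$\|\omega_0\|_{C^1}\le C\|f\|_{C^2}$. Moreover,
$|\omega_0(x)|\le C\|f\|_{C^2}|x|^{-1-\lambda}$ for $|x|\ge3T$. Therefore
\[
\bigl\|f-\K(\omega_0\1_{[-A,A]})\bigr\|_{C^2[0,T]}\le
C\|f\|_{C^2}\int_A^\infty x^{\lambda-1}x^{-1-\lambda}\dd x\le\tfrac12\|f\|_{C^2}
\]
for large $A$. Repeat the construction with the remainder and sum the geometric
series. \qed

{\bf Proof of the lower bounds in Theorem \ref{T2}.} Suppose first that
$s_*<s<1/G$. Fix $\gamma>0$ and put $\delta=\eps^\gamma\delta_\eps$,
$\vt=(\alpha+\beta)/2$ and $\vt'=\vt+\delta$. Since $\delta\to0$, we have
$\vt'\in\Theta$. Write $D^0=F_\vt-F_{\vt'}$ and
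$z=z(x)=\min(|x-\vt|,|x-\vt'|)$. Then
\[
|D^0|\le C\delta z^{d-1},\qquad\text{and}\qquad|D^0|\le Cz^d\quad\text{if }d<0.
\]

{\it Step 1: truncation.} We define a function $D$ of bounded variation,
vanishing outside $[-A,A]$, such that
\begin{equation}\label{appr}
\|M_\vt-M_{\vt'}-\K D\|=o(\eps),\qquad|D|\le C\delta z^{d-1}.
\end{equation}
The function $\K(D^0\1_{\{|x|>A\}})$ has norm $O(\delta)$ in $C^2[0,T]$. Let
$\omega$ correspond to it by Lemma~\ref{L2}. There are three cases.
\begin{itemize}
\item[(a)] If $d>0$ and $s<(1-2\lambda)/G$, put $D=D^0\1_{\{z\le\varrho\}}$. By
\eqref{hls} and \eqref{cap}, the error in \eqref{appr} is at most
$C\delta\varrho^{\kappa-1/2}=C\eps^{1+\gamma}$.
\item[(b)] If $d>0$ and $s\ge(1-2\lambda)/G$, put $D=D^0\1_{[-A,A]}+\omega$. The
error is zero. In this case $\varrho=\eps^{o(1)}$.
\item[(c)] If $d<0$, put $D=D^0\1_{\{|x|\le A,\ z>\sigma\eps^c\}}+\omega$. By
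\eqref{hls}, the error is at most $C(\sigma\eps^c)^H=o(\eps)$.
\end{itemize}
We have $\Var D\le C$ in (a) and (b), and $\Var D\le C(\sigma\eps^c)^d$ in (c).
Since $s>s_*$, it follows that $\Var D\ll L$ for small $c$.

Let $z_0$ be the largest value of $z$ on the support of $D$. We claim that
\begin{equation}\label{two}
\int_0^{z_0}\min\bigl(1,\sqrt L\,\delta z^{d-1}\bigr)\dd z\ll L\eta,\qquad
\|D\|_1\ll L\eta,
\end{equation}
with powers of $\eps$ that do not depend on $c$.

In (a) and (b) both quantities are at most
$C\sqrt L\,\delta z_0^d\le L\eta\,\eps^{\gamma+o(1)}$. In (c) we have
$\varrho=L\eta$ and $\sqrt L\,\delta_\eps=\varrho^{1-d}$. So the integral is at
most $C(\sqrt L\,\delta)^{1/(1-d)}\ll\varrho$. Further,
$\|D\|_1\le C\delta^{1+d}\ll\delta_\eps^{1+d}$. Since
$L\ge\sigma^d\ge\eta^d$, we have $\eta^{-d^2}\le L^{-d}$, and thus
\[
\frac{\delta_\eps^{1+d}}{\varrho}=\eta^{-d^2}L^{-\frac{1+d+2d^2}2}\le
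L^{-\frac{(1+d)(1+2d)}2}\le1 .
\]
This proves \eqref{two}.

{\it Step 2: sampling.} Put $w=\eta\eps^c$, $I_j=[jw,(j+1)w)$ and
$D_j=D\1_{I_j}$. For the indices with $\|D_j\|_\infty>0$ let
$p_j=\min(1,\sqrt L\,\|D_j\|_\infty)$. Comparing sums with integrals and using
\eqref{appr} and \eqref{two}, we obtain for small $c$
\begin{equation}\label{sums}
\sum_jp_j\ll L,\qquad\sum_j\Var D_j\le\frac{2\|D\|_1}{w}+3\Var D\ll L .
\end{equation}
Let $\zeta_j$ be independent Bernoulli variables with means $p_j$, and put
$\hat D=\sum_j\zeta_jD_j/p_j$. By \eqref{hls},
\[
\Ex\|\K(\hat D-D)\|^2\le Cw^{2G}\sum_{j:\,p_j<1}\frac{\|D_j\|_\infty^2}{p_j}
\le\frac{Cw^{2G}}L\sum_jp_j=o(\eps^2).
\]
The two sums in \eqref{sums} are the expectations of $n=\sum_j\zeta_j$ and
$v=\sum_j\zeta_j\Var D_j/p_j$. By Markov's inequality, for some realization
each of the three quantities is at most four times its expectation. For this
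realization $n\ll L$, $v\ll L$ and $\|M_\vt-M_{\vt'}-\K\hat D\|=o(\eps)$.

{\it Step 3: conclusion.} Apply Lemma~\ref{L1} to $\hat D$ with $f=M_{\vt'}$.
Here $w^G/\eps=\eps^{cG}$ and $n\le C/w=o(\eps^{-3})$, so the bound of the lemma
tends to zero if $m$ is large. A change of the signal by $o(\eps)$ in norm
changes the law by $o(1)$ in total variation. Hence the mixtures corresponding
to $(\vt',\pi_+)$ and $(\vt,\pi_-)$ are at distance $o(1)$.

Since $(x-\vt)^2+(x-\vt')^2\ge\delta^2/2$ for all $x$, the average of the risks
of any estimator under these two mixtures is at least $(1-o(1))\delta^2/4$. Thus
$R_\eps\ge(\frac12-o(1))\eps^\gamma\delta_\eps$ for every $\gamma>0$.

Now let $s>1/G$. Take any fixed $\vt<\vt'$ in $\Theta$, put $\delta=\vt'-\vt$,
and define $D$ as in (b) or (c). There are $O(1/w)$ nonzero $D_j$, and
$\|D\|_1\le C$, $\Var D\ll L$. So \eqref{sums} holds for small $c$, and the same
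argument gives $\liminf R_\eps\ge(\vt'-\vt)/2$. It remains to let
$\vt\to\alpha$ and $\vt'\to\beta$. \qed

{\bf Remark 3.1.} Cusps outside $[0,T]$ are needed only for errors larger than
$\eps$. Let $s_*<s<1/G$. In (a) all the cusps are already near $\vt$. In (b)
and (c) take $\delta=\eps^\gamma\min(\delta_\eps,\eps)$, omit $\omega$, and
replace the set $[-A,A]$ by $\{z\le\eps^\gamma\}$. By \eqref{hls} the relations
\eqref{appr} still hold, and the rest of the proof is unchanged. Hence the lower
bound $\min(\delta_\eps,\eps)\eps^{o(1)}$ is valid even if all $\tau_l$ are
known to lie in $\Theta$. In particular, the threshold $s_*$ and the jump of
Remark 2.2 persist in that model.

\section{Upper bound}

In this section $s<1/G$. We say that an event is {\it typical} if its complement
has probability $O(\eps^p)$ for every $p$, uniformly in $(\vt,\tau)$. All our
estimators of $\vt$ are bounded, so the complements of typical events contribute
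negligibly to the risks.

Put $\eps_1=\eps_2=\eps^{1-c}$ and define $\eps_3$ by
$\sum_i\eps_i^{-2}=\eps^{-2}$, so that $\eps_3/\eps\to1$. Take auxiliary
independent Wiener processes $V^1,V^2,V^3$ and set
\[
X^i=X+\eps_iV^i-\eps^2\sum_{j=1}^3\eps_j^{-1}V^j,\qquad i=1,2,3.
\]
A computation of covariances shows that these are independent observations of
the signal in \eqref{model}, with noise levels $\eps_i$. We use $X^1$ to count
the nuisance cusps and $X^2$ to estimate $\vt$. The copy $X^3$ is kept for the
next section.

Fix $\Theta'=(\alpha',\beta')$ with $0<\alpha'<\alpha$ and $\beta<\beta'<T$, and
let $I_0=[\alpha'/2,(\beta'+T)/2]$. A {\it test function} is a bounded
$\varphi$ supported in $I_0$ with $[\varphi]<\infty$. For such $\varphi$ the
function $J\varphi$ is integrable, and $\int_\RR J\varphi=0$ because its Fourier
transform vanishes at the origin. Let $\psi_\varphi$ be the restriction of
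$J\varphi$ to $[0,T]$ minus its mean value over $[0,T]$. Then
$\|\psi_\varphi\|\le[\varphi]$.

\begin{lemma}\label{L3}
For any two parameter values $(\vt,\tau)$ and $(\vt',\tau')$ there is a smooth
function $g$ on $I_0$, with $|g^{(j)}|\le C_jL$ for all $j\ge1$, such that for
all test functions
\[
(\psi_\varphi,M_\vt+B_\tau-M_{\vt'}-B_{\tau'})=
\int\varphi\,\bigl(N_\tau-N_{\tau'}+F_\vt-F_{\vt'}+g\bigr).
\]
\end{lemma}

{\bf Proof.} Let $f$ be the difference of the two signals minus its mean value
over $[0,T]$. It is a bounded function on $\RR$, and H\"older continuity gives
$|f(t)|\le CL(1+|t|)^{1/2}$. The left side of the identity equals
$\int_\RR fJ\varphi-\int_{\RR\setminus[0,T]}fJ\varphi$. By \eqref{J} and
\eqref{rep}, the identity holds with
\[
g(x)=-c_1\int_{\RR\setminus[0,T]}\sgn(t-x)|t-x|^{-1-\lambda}f(t)\,\dd t .
\]
Differentiation under the integral sign gives the bounds. \qed

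From now on $w=\eta\eps^{-4c}$, where $c$ is so small that $Lw\ll1$. Let $k$ be
a $C^\infty$ probability density supported in $[-1,1]$. Put
$k_x=w^{-1}k((\cdot-x)/w)$ and write $f_w(x)=\int k_xf$. Define the preliminary
estimator $(\vt^\circ,\tau^\circ)$ as the first point, in a fixed dense
sequence of $\Theta\times\RR^L$, at which the contrast
\[
(\vt',\tau')\longmapsto\sup_{x\in\Theta'}\Bigl|\int_0^T\psi_{k_x}
\bigl[\dd X^1-(M_{\vt'}+B_{\tau'})\,\dd t\bigr]\Bigr|
\]
is within $\eps$ of its infimum.

At the true parameter, the expression inside the modulus is a centred Gaussian
process in $x$. Its standard deviation is at most
$\eps_1[k_x]=C\eps_1w^{-G}\le C\eps^c$, and that of its derivative is at most
$C/w$. By the usual Gaussian maximal inequality, the event $\Omega$ that its
modulus stays below $\eps^{c/2}$ is typical. Write $N=N_\tau$ and
$N^\circ=N_{\tau^\circ}$. On $\Omega$, the triangle inequality and
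Lemma~\ref{L3} give
\begin{equation}\label{pilot}
\sup_{\Theta'}\bigl|N_w-N^\circ_w+(F_\vt-F_{\vt^\circ}+g)_w\bigr|=o(1).
\end{equation}
The function $g$ is unknown, and the available bounds on it are large.
Nevertheless \eqref{pilot} determines the number of cusps exactly, because a
smooth function cannot follow a staircase. Put
$U=\bigcup_l[\tau_l^\circ-2w,\tau_l^\circ+2w]$.

\begin{lemma}\label{L4}
Let $Lw\ll r\ll1$. For small $\eps$ the following holds on $\Omega$. Let
$I=[z-r,z+r]$ with $\dist(z,\Theta)\le8r$. Suppose that either $d>0$, or
$\min(|z-\vt|,|z-\vt^\circ|)\ge2r$. Then $N-N^\circ$ is constant on
$I\setminus U$.
\end{lemma}

{\bf Proof.} Put $Y=N_w-N_w^\circ$ and let $I^+$ be the $w$-neighbourhood of
$I$. Choose $\rho$ with $Lw\ll\rho\ll r$, and consider any interval
$I_1\subset I^+$ of length $\rho$.

On $I_1$ the function $g_w$ is within $CL\rho^m$ of a polynomial of degree less
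than $m$. The function $(F_\vt-F_{\vt^\circ})_w$ is within $C\rho^d$ of a
constant if $d>0$. If $d<0$, it is within $Cr^d(\rho/r)^m$ of a polynomial of
degree less than $m$. So for large $m$, by \eqref{pilot}, there is a polynomial
$P$ of degree less than $m$ such that $|Y-P|\le q=o(1)$ on $I_1$.

Let $h$ be the length of the interval $P(I_1)$. The function $Y$ is
integer-valued outside a set $\mathcal Z$ of measure at most $4Lw$. The set
$P(I_1\setminus\mathcal Z)$ lies within $q$ of the integers, so its measure is
at most $2q(h+1)$. By Markov's inequality for polynomials, $|P'|\le Ch/\rho$ on
$I_1$, so the measure of $P(I_1\cap\mathcal Z)$ is at most $ChLw/\rho$. Thus
\[
h\le2q(h+1)+ChLw/\rho,
\]
which forces $h=o(1)$. As $Y$ takes an integer value somewhere in $I_1$, it is
within $o(1)$ of that integer on $I_1$. Since $Y$ is continuous and $I_1$ was
arbitrary, there is a single integer $n$ with $|Y-n|<\frac12$ on $I^+$.

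Let $x\in I\setminus U$. Then $N_w^\circ(x\pm w)=N^\circ(x)$, while
$N_w(x-w)\le N(x)\le N_w(x+w)$ by monotonicity. Hence
$|N(x)-N^\circ(x)-n|<\frac12$, that is, $N(x)-N^\circ(x)=n$. \qed

We now modify test functions so that they vanish on $U$. Put
$\mu=\kappa+\lambda\in(\lambda,1)$. A function is called {\it $m$-balanced} if it
is orthogonal to all polynomials of degree less than $m$. Fix smooth functions
$e_0,\dots,e_{m-1}$ supported in $[-1,1]$ such that
$\int e_i(y)y^j\dd y=\1_{\{i=j\}}$ for $0\le j<m$.

\begin{lemma}\label{L5}
Let $Lw\ll r$, and let $\varphi$ be an $m$-balanced test function supported in
$I=[z-r,z+r]\subset I_0$. Suppose that $|\varphi|\le\nu$ and
$|\varphi(x)-\varphi(y)|\le\nu(|x-y|/w)^\mu$. Then there is an $m$-balanced test
function $\varphi^\flat$, supported in $I$ and vanishing on $U$, such that
\[
\|\varphi^\flat-\varphi\|_1\le C\nu Lw,\qquad
[\varphi^\flat-\varphi]\le C\nu\sqrt L\,w^{\frac12-\lambda}.
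\]
\end{lemma}

{\bf Proof.} Let $\chi_l(x)=\min\bigl(1,(3-|x-\tau^\circ_l|/w)_+\bigr)$ and
$\chi=\max_l\chi_l$. Then $\chi=1$ on $U$, and the support of $\chi$ has measure
at most $6Lw$. Since $|\chi(x)-\chi(y)|^2\le\sum_l|\chi_l(x)-\chi_l(y)|^2$,
formula \eqref{J} gives $[\chi]^2\le CLw^{1-2\lambda}$. Put
\[
\varphi^\flat=(1-\chi)(\varphi+e),\qquad
e(x)=\sum_{i<m}t_i\,e_i\Bigl(\frac{x-z}r\Bigr).
\]
The requirement that $\varphi^\flat$ be $m$-balanced is a linear system for the
$t_i$. Its matrix differs from the identity by $O(Lw/r)$, and its right side is
$O(\nu Lw/r)$. So it has a solution with $t_i=O(\nu Lw/r)$, and the first bound
follows.

For the second bound, write $\varphi^\flat-\varphi=e-\chi f$ with
$f=\varphi+e$. By scaling,
$[e]\le C\nu(Lw/r)r^{1/2-\lambda}\le C\nu\sqrt L\,w^{1/2-\lambda}$. Next,
$|f|\le C\nu$ and $|f(x)-f(y)|\le C\nu\min(1,|x-y|/w)^\mu$. As $\mu>\lambda$,
formula \eqref{J} yields
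\[
[\chi f]^2\le C\nu^2[\chi]^2+C\nu^2\|\chi\|_2^2
\int_\RR\frac{\min(1,|t|/w)^{2\mu}}{|t|^{1+2\lambda}}\,\dd t
\le C\nu^2Lw^{1-2\lambda}.
\]
This proves the lemma. \qed

\begin{lemma}\label{L6}
Let $Lw\ll r\ll1$ and
\[
\Delta=\eps^{1-2c}\bigl(r^{\frac12-\lambda}+\sqrt L\,w^{\frac12-\lambda}\bigr)
r^{-d}.
\]
If $\Delta=o(r)$, there is an estimator $\check\vt\in\Theta$, based on $X^1$ and
$X^2$, such that the event $|\check\vt-\vt|\le C\Delta$ is typical.
\end{lemma}

{\bf Proof.} Choose $m\ge1$ with $Lr^m\le\eps^3$. Let $\mathcal G$ be the set of
$z\in r\mathbb Z\cap[\alpha,\beta+8r]$ with $|z-\vt^\circ|\ge2r$. The functions
$\varphi_z=k^{(m)}((\cdot-z)/r)$ satisfy the conditions of Lemma~\ref{L5} with
$\nu=C$. Define
\[
T_z(\theta)=\int_0^T\psi_{\varphi_z^\flat}
\bigl[\dd X^2-(M_\theta+B_{\tau^\circ})\,\dd t\bigr].
\]
Call $\theta\in\Theta$ {\it acceptable} if $|T_z(\theta)|\le\Delta r^d$ for all
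$z\in\mathcal G$ with $z\ge\theta+2r$. Let $\check\vt$ be the first acceptable
point of a fixed dense sequence in $\Theta$, or the midpoint of $\Theta$ if
there is none.

Apply Lemma~\ref{L3} to $(\vt,\tau)$ and $(\theta,\tau^\circ)$, and let
$z\in\mathcal G$, $z\ge\vt+2r$. On $\Omega$ we have
$\int\varphi_z^\flat(N-N^\circ)=0$ by Lemma~\ref{L4}. By Taylor's formula,
$\int\varphi_z^\flat g=O(Lr^m)=o(\Delta r^d)$. The noise in $T_z(\theta)$ does
not depend on $\theta$. Given $X^1$, it is Gaussian with standard deviation at
most $\eps_2[\varphi_z^\flat]\le C\eps^c\Delta r^d$. The set $\mathcal G$ has
$O(1/r)$ points. Hence, on a typical event,
\begin{equation}\label{Tz}
\Bigl|T_z(\theta)-\int\varphi_z^\flat(F_\vt-F_\theta)\Bigr|\le\tfrac12\Delta r^d
\end{equation}
for all $\theta\in\Theta$ and all $z\in\mathcal G$ with $z\ge\vt+2r$. On this
event all points slightly to the right of $\vt$ are acceptable, and so
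$\check\vt$ is acceptable.

Let $\theta_-\le\theta_+$ be the two points $\vt$ and $\check\vt$. The interval
$[\theta_++2r,\theta_++8r]$ contains a point $z\in\mathcal G$. For this point,
\eqref{Tz} gives
\begin{equation}\label{sep}
\Bigl|\int_{\theta_-}^{\theta_+}\int\varphi_z^\flat(x)F'(x-u)\,\dd x\,\dd u\Bigr|
\le\tfrac32\Delta r^d .
\end{equation}
For $u\le\theta_+$, integration by parts gives
\[
\int\varphi_z(x)F'(x-u)\,\dd x=(-r)^m\int k\Bigl(\frac{x-z}r\Bigr)
F^{(m+1)}(x-u)\,\dd x .
\]
Since $0<|d|<\frac12$, this expression has constant sign and exact order
$r^{m+1}(z-u)^{d-m-1}$. The function $\varphi_z^\flat-\varphi_z$ is
$m$-balanced. So replacing $\varphi_z$ by $\varphi_z^\flat$ changes the
expression by $O(Lw\,r^m(z-u)^{d-m-1})$, which is of smaller order. Therefore
the left side of \eqref{sep} is at least
$C^{-1}r^d\min(|\check\vt-\vt|,r)$. As $\Delta=o(r)$, the lemma follows. \qed

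{\bf Proof of the upper bound in Theorem \ref{T2}.} Let $s_*<s<1/G$. In the
cases (a), (b), (c) of Section 3 take, respectively,
\[
r=\varrho,\qquad r=\eps^c,\qquad r=Lw\,\eps^{-c}.
\]
Then $Lw\ll r\ll1$ for small $c$, and the ratio $r/\varrho$ lies between
$\eps^{5c}$ and $\eps^{-5c}$. In all three cases
$\varrho^{1-2\lambda}\le L\eta^{1-2\lambda}$. Since
$\eps\eta^{1/2-\lambda}=\eta$, we obtain $\Delta\le2\eps^{-7c}\delta_\eps$.

Moreover, $\delta_\eps\ll\varrho$. Indeed, $\delta_\eps/\varrho$ equals
$(\sigma/\varrho)^H$ in (a), $\eta\sqrt L\,\eps^{o(1)}$ in (b), and
$\varrho^{|d|}/\sqrt L$ in (c). Hence $\Delta=o(r)$ for small $c$, and
Lemma~\ref{L6} gives $R_\eps\le C\eps^{-7c}\delta_\eps$. As $c$ is arbitrarily
small, this completes the proof of Theorem~\ref{T2}. \qed

\section{Asymptotic efficiency}

{\bf Proof of Theorem \ref{T1}.} For a fixed $\tau$ the term $B_\tau$ can be
subtracted from the observations. So (A) gives
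$\liminf\sigma^{-2}R_\eps^2\ge\Ex\tilde\xi^2$, and it remains to construct
$\vt_\eps^*$. We transform the data into an observation of an almost isolated
cusp and then apply the BE. Put
\[
\delta=\sigma\eps^{-4c},\qquad \ell=\sigma\eps^{-\frac{10c}{1-2\kappa}}.
\]
Since $s<s_*$, for small $c$ we have $\delta\ll\ell\ll1$ and
\begin{equation}\label{small}
\delta\ell^{\kappa-\frac12}\ll\eps,\qquad
\delta^\mu\sqrt L\,w^{\frac12-\lambda}\ll\eps\ \text{ if }d>0,\qquad
L\ell^G\ll\eps\ \text{ if }d<0 .
\end{equation}
Indeed, the first quantity equals $\eps^{1+c}$. Up to factors $\eps^{-O(c)}$,
the other two equal $\eps\,(L(\eta/\sigma)^{1-2\lambda})^{1/2}$ and
$\eps L\sigma^{|d|}$.

{\it Step 1: localization.} We find $\check\vt\in\Theta$, based on $X^1$ and
$X^2$, such that the event $|\check\vt-\vt|\le\delta$ is typical.

If $d>0$, then for small $c$ we have $Lw^{1-2\lambda}\ll\sigma^{1-2\lambda}$,
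and hence $Lw\ll\sigma$. Apply Lemma~\ref{L6} with $r=\delta$. This is enough,
because $\Delta/r\le2\eps^{4cH-2c}\to0$.

If $d<0$, the nuisance cusps can be ignored at the scale $\delta$, as in the
wavelet methods of \cite{W95,R98}. Repeat the construction of Lemma~\ref{L6}
with $r=\delta$, the full grid $r\mathbb Z\cap[\alpha,\beta+8r]$, the statistics
\[
T_z(\theta)=\int_0^Tk'\Bigl(\frac{t-z}r\Bigr)\bigl[\dd X^2_t-M_\theta(t)\,\dd t\bigr]
\]
and the threshold $r^{1+\kappa}/\ln\frac1\eps$. The contribution of $B_\tau$ is
$O(Lr^{1+\lambda})$ by H\"older continuity. The noise has standard deviation
$O(\eps_2r^{1/2})$. For small $c$ both are $\ll r^{1+\kappa}$. The second
derivative of $t^\kappa$ has constant sign for $t>0$. So, for $z$ chosen as in
\eqref{sep}, the contribution of $M_\vt-M_{\check\vt}$ has modulus at least
$C^{-1}r^\kappa\min(|\check\vt-\vt|,r)$. Hence $|\check\vt-\vt|=o(\delta)$ on a
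typical event.

{\it Step 2: a subspace free of nuisance.} Put $I=[\check\vt-\ell,\check\vt+\ell]$
and $h=M_\vt-M_{\check\vt}$. We define a closed subspace
$\mathcal V\subset L_2(0,T)$, depending only on $X^1$ and $X^2$, whose orthogonal
projection $\Pi$ satisfies, on a typical event,
\begin{equation}\label{V}
\|\Pi(B_\tau-B_{\tau^\circ})\|=o(\eps),\qquad\|h-\Pi h\|=o(\eps).
\end{equation}

If $d<0$, let $\mathcal V$ consist of the functions supported in $I$ with zero
mean. The oscillation of $B_\tau-B_{\tau^\circ}$ on $I$ is $O(L\ell^\lambda)$,
so the first norm is $O(L\ell^G)$. Further,
$|h(t)|\le C\delta\dist(t,\{\vt,\check\vt\})^{\kappa-1}$. So the second norm is
at most
\[
\|h\1_{[0,T]\setminus I}\|+(2\ell)^{-1/2}\int_I|h|\le
C\delta\ell^{\kappa-\frac12}.
\]
Now \eqref{V} follows from \eqref{small}.

If $d>0$, choose $m\ge1$ with $L\ell^m\le\eps^3$. Let $\mathcal V$ be the closure
of the set of all $\psi_\varphi$, where $\varphi$ is an $m$-balanced test
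function supported in $I$ and vanishing on $U$. For such $\varphi$ we have
$\|\varphi\|_1\le C[\varphi]$ by the Sobolev embedding. Taylor's formula gives
$|J\varphi(t)|\le C\ell^m\|\varphi\|_1(1+|t|)^{-2}$ outside $[0,T]$. Extend
$\psi_\varphi$ by zero and recall that $\int_\RR J\varphi=0$. Then
\begin{equation}\label{tail}
\|\psi_\varphi-J\varphi\|_2\le C\ell^m[\varphi],
\end{equation}
and in particular $[\varphi]\le2\|\psi_\varphi\|$. On $\Omega$, Lemma~\ref{L3}
and Lemma~\ref{L4} with $r=\ell$ give
\[
|(\psi_\varphi,B_\tau-B_{\tau^\circ})|=\Bigl|\int\varphi g\Bigr|\le
CL\ell^m\|\varphi\|_1\le C\eps^3\|\psi_\varphi\| .
\]
This is the first relation in \eqref{V}.

For the second relation, consider $\Phi=\K^*h$, so that $J\Phi=h$. Comparing
Fourier transforms as in \eqref{rep}, we find
\[
\Phi(x)=c_3\bigl[\sgn(x-\vt)|x-\vt|^\mu-\sgn(x-\check\vt)|x-\check\vt|^\mu\bigr].
\]
Thus $|\Phi|\le C\delta^\mu$ and $|\Phi(x)-\Phi(y)|\le C|x-y|^\mu$. For
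$|x-\check\vt|\ge2\delta$ and $j=0,1$ we also have
$|\Phi^{(j)}(x)|\le C\delta|x-\check\vt|^{\mu-1-j}$.

Let $\zeta$ be a fixed smooth cutoff function, rescaled so that it is supported
in $I$ and equals one on the middle half of $I$. Decompose $(1-\zeta)\Phi$ by a
smooth dyadic partition of unity. By scaling, the piece at distance $2^i\ell$
from $\check\vt$ has seminorm $O(\delta(2^i\ell)^{\kappa-1/2})$. Summing over
$i$ gives $[(1-\zeta)\Phi]\le C\delta\ell^{\kappa-1/2}$.

Next, $\|\zeta\Phi\|_1\le C\delta\ell^\mu$. So we can make $\zeta\Phi$
$m$-balanced by subtracting a combination of the functions
$e_i((\cdot-\check\vt)/\ell)$ with coefficients $O(\delta\ell^{\mu-1})$. The
resulting function $\varphi$ satisfies
$[\varphi-\Phi]\le C\delta\ell^{\kappa-1/2}$. Since $w\le\delta$, it also
satisfies the conditions of Lemma~\ref{L5} with $r=\ell$ and $\nu=C\delta^\mu$.
By that lemma and \eqref{small},
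\[
\|J\varphi^\flat-h\|_2=[\varphi^\flat-\Phi]\le C\delta\ell^{\kappa-\frac12}+
C\delta^\mu\sqrt L\,w^{\frac12-\lambda}=o(\eps).
\]
Together with \eqref{tail} this gives $\|\psi_{\varphi^\flat}-h\|=o(\eps)$. As
$\psi_{\varphi^\flat}\in\mathcal V$, the relations \eqref{V} are proved.

{\it Step 3: reduction to an isolated cusp.} Take one more independent Wiener
process $\bar W$. Define the process $\bar X$ by
\[
\int u\,\dd\bar X=(u,M_{\check\vt})+\int\Pi u\,\bigl[\dd X^3-
(M_{\check\vt}+B_{\tau^\circ})\,\dd t\bigr]+\eps_3\int(u-\Pi u)\,\dd\bar W
\]
for $u\in L_2(0,T)$. Given $X^1$ and $X^2$, this is an observation of the signal
$M_\vt+f$ in white noise of level $\eps_3$, where
\[
f=\Pi(B_\tau-B_{\tau^\circ})-(h-\Pi h).
\]
Let $\vt_\eps^*$ be the BE computed from $\bar X$ in the model $M_\theta$,
$\theta\in\Theta'$, with uniform prior and noise level $\eps_3$.

On the typical event \eqref{V} we have $\|f\|=o(\eps_3)$. Under the signal
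$M_\vt$, the likelihood ratio of $M_\vt+f$ to $M_\vt$ has mean one and variance
$\exp(\|f\|^2/\eps_3^2)-1=o(1)$. Under the same signal, the second moment of
$\Psi((\vt_\eps^*-\vt)/\sigma)$ is bounded by (B). By the Cauchy--Schwarz
inequality, the presence of $f$ therefore changes the conditional expectation of
this variable by $o(1)$. Without $f$ the expectation tends to
$\Ex\Psi(\tilde\xi)$ by (B), because $\eps_3/\eps\to1$ and $[\alpha,\beta]$ is a
compact subset of $\Theta'$. All the estimates are uniform in $(\vt,\tau)$. The
choice $\Psi(x)=x^2$ gives $\limsup\sigma^{-2}R_\eps^2\le\Ex\tilde\xi^2$. \qed

\begin{thebibliography}{99}

\bibitem{BCD11} Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011) {\it Fourier
Analysis and Nonlinear Partial Differential Equations.} Springer, Berlin.

\bibitem{BGY21} Batenkov, D., Goldman, G. and Yomdin, Y. (2021)
Super-resolution of near-colliding point sources. {\it Inf. Inference}, 10,
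515--572. arXiv:1904.09186.

\bibitem{BM08} Boysen, L. and Munk, A. (2008) Jump estimation in inverse
regression. arXiv:0803.2119.

\bibitem{CDK} Chernoyarov, O.V., Dachian, S. and Kutoyants, Yu.A. (2018) On
parameter estimation for cusp-type signals. {\it Ann. Inst. Statist. Math.},
70, 39--62. We follow the numbering of arXiv:1509.02880.

\bibitem{DKKN18} Dachian, S., Kordzakhia, N., Kutoyants, Yu.A. and Novikov, A.
(2018) Estimation of cusp location of stochastic processes: a survey. {\it
Stat. Inference Stoch. Process.}, 21, 345--362. arXiv:1711.03740.

\bibitem{GTZ06} Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006) Optimal
change-point estimation from indirect observations. {\it Ann. Statist.}, 34,
350--372.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical
Estimation. Asymptotic Theory.} Springer, New York.

\bibitem{LNS99} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On
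estimation of the $L_r$ norm of a regression function. {\it Probab. Theory
Related Fields}, 113, 221--253.

\bibitem{Nem00} Nemirovski, A. (2000) Topics in non-parametric statistics. In
{\it Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture
Notes in Math., 1738, Springer, Berlin.

\bibitem{N97} Neumann, M.H. (1997) Optimal change-point estimation in inverse
problems. {\it Scand. J. Statist.}, 24, 503--521.

\bibitem{P81} Pisier, G. (1981) Remarques sur un r\'esultat non publi\'e de
B.~Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5,
\'Ecole Polytechnique, Palaiseau.

\bibitem{PR68} Prakasa Rao, B.L.S. (1968) Estimation of the location of the
cusp of a continuous density. {\it Ann. Math. Statist.}, 39, 76--87.

\bibitem{R98} Raimondo, M. (1998) Minimax estimation of sharp change points.
{\it Ann. Statist.}, 26, 1379--1397.

\bibitem{RT75} Rauch, J. and Taylor, M. (1975) Potential and scattering theory
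on wildly perturbed domains. {\it J. Funct. Anal.}, 18, 27--59.

\bibitem{W95} Wang, Y. (1995) Jump and sharp cusp detection by wavelets. {\it
Biometrika}, 82, 385--397.

\end{thebibliography}
\end{document}
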